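# A sharp condition on variable smoothing for low-rank constrained nonsmooth optimization with application to convex matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the smoothing parameter must decay for variable smoothing to solve a low-rank constrained nonsmooth problem through the factorization $X=YY^{\mathrm T}$. The factorization creates stationary points that are not stationary for the constrained problem, and existing analyses of variable smoothing do not exclude them. We study gradient descent with Moreau envelopes of parameters $\mu_n$, stepsizes of order $\mu_n$, and an occasional small random perturbation of a nearly singular factor. Its bounded runs almost surely have a stationary cluster point of the constrained problem, for every weakly convex composite cost, **if and only if $\sum_n\mu_n^2=\infty$**. For $\mu_n\propto n^{-1/\alpha}$, this means $\alpha\ge2$. Sufficiency needs no second derivative of the envelope, active manifold, or Kurdyka–Łojasiewicz property. Necessity is shown by a convex cost on $13\times13$ matrices for which a saddle attracts an open set of initial points, although the factorized problem has no spurious local minimizer. The same cost traps the subgradient method. We also obtain global convergence for convex matrix recovery models.

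**Keywords:** low-rank constraint, nonsmooth optimization, Moreau envelope, Burer–Monteiro factorization, saddle point

## 1. Introduction

Robust matrix recovery and exactly penalized semidefinite programs combine a nonsmooth cost with a low-rank model. They are instances of the following problem.

**Problem 1.1.** For $1\le r\le N$ and $C:=\{X\in\mathbb S^N\mid X\succeq0,\ \operatorname{rank}X\le r\}$,
$$\mathop{\rm Minimize}_{X\in C}\ f(X):=h(X)+g\circ G(X),$$
where (i) $h:\mathbb S^N\to\mathbb R$ and $G:\mathbb S^N\to\mathcal Z$ have locally Lipschitz derivatives; (ii) $g$ is $\eta$-weakly convex and $L_g$-Lipschitz on a Euclidean space $\mathcal Z$.

The constraint is usually removed by the Burer–Monteiro factorization [4].

**Problem 1.2.** With $F(Y):=YY^{\mathrm T}$,
$$\mathop{\rm Minimize}_{Y\in\mathbb R^{N\times r}}\ f\circ F(Y).$$

Kume and Yamada [1,2] combined parametrizations of constraint sets with the variable smoothing of Böhm and Wright [3]. Their method replaces $g$ by its Moreau envelope with parameter $\mu_n\propto n^{-1/\alpha}$, and finds a stationary point of the parametrized problem for every $\alpha>1$. They also characterized the parametrizations that always transfer stationarity to the original problem. The factorization is not one of them: $Y=0$ is stationary for Problem 1.2 whatever $f$ is. Low-rank sets, which are among the motivating examples of [1], are therefore left without a guarantee.

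For $C^2$ costs, this gap is well understood. Second-order stationary points of $f\circ F$ give stationary points of Problem 1.1 [5,6], and randomized gradient methods avoid strict saddles [7,8].

For nonsmooth costs, the avoidance results in [9–11] assume an active manifold. Without one, a weakly convex function can have an attracting saddle [9]. Particular factorized recovery objectives are treated in [12]. Recent analyses of variable smoothing [13,14] concern convergence of the whole sequence, rather than the stationary points introduced by a parametrization.

In this paper, we show that the decay of $\mu_n$ decides whether Problem 1.1 is solved.

- With a vanishing random safeguard, the condition $\sum_n\gamma_n\mu_n=\infty$, where $\gamma_n$ is the stepsize, yields a stationary point of Problem 1.1 (Theorem 3.4).
- For every square-summable schedule and stepsizes $O(\mu_n)$, some convex cost traps the method, with or without the safeguard, even when $r=N$ (Theorem 3.5). This cost also traps the subgradient method for all stepsizes in $(0,1]$.

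Thus, for stepsizes of order $\mu_n$, the threshold is exactly $\alpha=2$, the value used in the experiments of [1]. Section 5 applies the positive result to convex models.

**Notation.** $\mathbb S^N$ is the space of real symmetric $N\times N$ matrices. Norms and inner products are Euclidean or Frobenius. The symbols $\partial$ and $N_C$ denote the general subdifferential and normal cone [15]. For a convex function, $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. The constant $K$ may change from line to line.

## 2. Preliminary

As in [1], $X\in C$ is *stationary for Problem 1.1* if $0\in\partial f(X)+N_C(X)$. Stationarity of a factor of $X$ for Problem 1.2 says only that $SX=0$ for some $S\in\partial f(X)$.

**Lemma 2.1.** Let $X\in C$, $S\in\partial f(X)$ and $SX=0$. If $S\succeq0$ or $\operatorname{rank}S\le N-r$, then $X$ is stationary for Problem 1.1.

*Proof.* If $S\succeq0$, then $\langle S,X'-X\rangle\ge0$ for all $X'\in C$. Otherwise, let $P$ be the orthogonal projection onto an $r$-dimensional subspace between the range of $X$ and $\operatorname{Ker}S$. Near $X+P/k$, the set $C$ is a smooth manifold, and $-S$ is normal to it at that point. Letting $k\to\infty$ gives $-S\in N_C(X)$. ∎

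For $0<\mu\le(2\eta)^{-1}$, the Moreau envelope is ${}^\mu g(z):=\min_p\{g(p)+\|p-z\|^2/(2\mu)\}$. We use the following standard facts (see, e.g., [3,15]). Its gradient is $\mu^{-1}$-Lipschitz, and $\lambda=\nabla{}^\mu g(z)$ satisfies
$$\lambda\in\partial g(z-\mu\lambda),\qquad\|\lambda\|\le L_g.\tag{1}$$
Since $\partial_\mu{}^\mu g(z)=-\|\lambda\|^2/2$, we also have, with ${}^0g:=g$,
$$0\le{}^{\mu'}g-{}^\mu g\le L_g^2(\mu-\mu')/2\qquad(0\le\mu'\le\mu).\tag{2}$$
We write $f_{[n]}:=h+{}^{\mu_n}g\circ G$.

## 3. Variable smoothing with low-rank parametrization

Algorithm 1 is the backtracking method of [1] with a cap on the trial stepsize and an additional Step 4. Occasional perturbations were used in [8], and escape through a null vector of the factor in [5]. Step 4 needs only an $r\times r$ eigenvalue computation.

> **Algorithm 1.**
>
> **Input:** $Y_1$; a nonincreasing sequence $(\mu_n)\subset(0,(2\eta)^{-1}]$ tending to $0$; $(\bar\gamma_n)\subset(0,1]$; $c,\rho\in(0,1)$; $\sigma\in[0,1]$. Set $A_0=1$, $T=1$, $t=0$.
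>
> For $n=1,2,\ldots$:
>
> 1. Set $X_n=F(Y_n)$, $S_n=\nabla f_{[n]}(X_n)$ and $U_n=\nabla(f_{[n]}\circ F)(Y_n)=2S_nY_n$.
> 2. Starting from $\gamma_n=\min\{\bar\gamma_n,(8\|S_n\|)^{-1}\}$, multiply $\gamma_n$ by $\rho$ until $\widetilde Y_n:=Y_n-\gamma_nU_n$ satisfies $f_{[n]}(F(\widetilde Y_n))\le f_{[n]}(X_n)-c\gamma_n\|U_n\|^2$.
> 3. Set $Y_{n+1}=\widetilde Y_n$, $A_n=A_{n-1}+\gamma_n\mu_n$ and $t\leftarrow t+\gamma_n$.
> 4. If $t\ge T$, call $n$ a *checkpoint* and do the following. Set $t\leftarrow0$, $T\leftarrow A_n^{1/4}$ and $\sigma_n=\sigma\sqrt{\mu_n}/A_n$. Take a unit vector $w_n$ minimizing $\|\widetilde Y_nw\|$, and draw $\zeta_n$ independently and uniformly from the unit sphere of $\mathbb R^N$. If $\|\widetilde Y_nw_n\|\le\sigma_n$, set $Y_{n+1}=\widetilde Y_n+\sigma_n\zeta_nw_n^{\mathrm T}$.

Ties are broken measurably, and $\sigma_n:=0$ outside checkpoints. Let $n_1<n_2<\cdots$ be the checkpoints, with $n_0:=0$, and put
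$$\mathcal I_j:=\{n_{j-1}+1,\ldots,n_j\},\quad a_j:=A_{n_j},\quad T_j:=a_j^{1/4},\quad\hat\mu_j:=\mu_{n_j}.$$
The stepsizes in $\mathcal I_{j+1}$ sum to a number in $[T_j,2T_j]$. Hence
$$\hat\mu_j\le a_j-a_{j-1},\qquad a_{j+1}-a_j\le2\hat\mu_jT_j.\tag{3}$$

**Lemma 3.1.**

(a) $\sum_n\sigma_n^2\le\sigma^2$.

(b) If $(Y_n)$ is bounded, then $\sum_n\gamma_n\|U_n\|^2<\infty$, the values $f(X_n)$ converge, and $\gamma_n\ge\min\{\bar\gamma_n,\mu_n/K\}$.

(c) If $f$ has bounded sublevel sets on $C$, then $(Y_n)$ is bounded for all sufficiently small $\sigma$, depending on $Y_1$.

*Proof.* By (3), $\sum_j\hat\mu_j/a_j^2\le\int_1^\infty a^{-2}\,da=1$, which proves (a).

A perturbation changes $F(\widetilde Y_n)$ by at most $3\sigma_n^2$ in norm. By (2), the quantity $\mathcal E_n:=f_{[n]}(X_n)+L_g^2\mu_n/2\ge f(X_n)$ therefore satisfies
$$\mathcal E_{n+1}\le\mathcal E_n-c\gamma_n\|U_n\|^2+K\sigma_n^2\tag{4}$$
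on bounded sets. This gives the first two assertions of (b). The third follows from the descent lemma, because the trial points and $S_n$ are bounded and $\nabla(f_{[n]}\circ F)$ is $K/\mu_n$-Lipschitz on bounded sets.

For (c), choose $K$ for a bounded neighborhood of $\{X\in C\mid f(X)\le\mathcal E_1+1\}$. For small $\sigma$, (a) and (4) keep $X_n$ in this sublevel set by induction. ∎

Lipschitz continuity alone allows $S_n$ to change by order one over a distance $\mu_n$. The next lemma shows that, where the gradients are small, this takes a distance of order $\sqrt{\mu_n}$. This improvement determines the threshold.

**Lemma 3.2.** If $(Y_n)$ is bounded, then for all $m,n$,
$$\mu_n\|S_n-S_m\|^2\le K\Big[(\|U_n\|+\|U_m\|)\|Y_n-Y_m\|+\|Y_n-Y_m\|^2+|\mu_n-\mu_m|\Big].$$

*Proof.* Put $z_n=G(X_n)$, $\lambda_n=\nabla{}^{\mu_n}g(z_n)$, $d=\lambda_n-\lambda_m$ and $k=z_n-z_m-(\mu_n-\mu_m)\lambda_m$. Weak convexity and (1) give
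$$\langle d,k-\mu_nd\rangle\ge-\eta\|k-\mu_nd\|^2\ge-3\eta\|k\|^2-\tfrac34\mu_n\|d\|^2.$$
Since the multipliers are bounded,
$$\tfrac14\mu_n\|d\|^2\le\langle d,z_n-z_m\rangle+K\big(\|Y_n-Y_m\|^2+|\mu_n-\mu_m|\big).$$
Expand $G\circ F$ at $Y_n$ in the term containing $\lambda_n$, and at $Y_m$ in the term containing $\lambda_m$. Since $\nabla(h\circ F)$ is locally Lipschitz, we obtain
$$\langle d,z_n-z_m\rangle\le\langle U_n-U_m,Y_n-Y_m\rangle+K\|Y_n-Y_m\|^2.$$
Finally, $S_n=\nabla h(X_n)+\mathrm DG(X_n)^*\lambda_n$ implies $\|S_n-S_m\|\le K(\|d\|+\|Y_n-Y_m\|)$. ∎

When $S_n$ is almost constant, the update is almost a power iteration. The following lemma needs no spectral gap.

**Lemma 3.3.** Let $P$ be an orthogonal projection. For $k=1,\ldots,l$, let $B_k^\circ$ commute with $P$, and let $b_k\ge1$ satisfy
$$\|B_k^\circ z\|\ge b_k\|z\|\ \ (Pz=z),\qquad\|B_k^\circ z\|\le b_k\|z\|\ \ (Pz=0).$$
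Let $z_k=B_kz_{k-1}$ and $\kappa=\sum_k\|B_k-B_k^\circ\|$. If $8\kappa\|z_0\|<\|Pz_0\|$, then $\|z_l\|\ge\frac12\|Pz_0\|\prod_kb_k$.

*Proof.* Put $p_k=\|Pz_k\|$, $q_k=\|z_k-Pz_k\|$, $\kappa_k=\|B_k-B_k^\circ\|$ and $R=2(1+q_0/p_0)$. Then $R\kappa\le1/2$. As long as $1+q_{k-1}/p_{k-1}\le R$,
$$p_k\ge b_kp_{k-1}(1-R\kappa_k),\qquad q_k\le b_k(q_{k-1}+R\kappa_kp_{k-1}).$$
Thus $1+q_k/p_k\le(1+q_{k-1}/p_{k-1})/(1-R\kappa_k)$. Since $\prod_k(1-R\kappa_k)\ge1/2$, induction gives these inequalities for every $k$. Multiplying the lower bounds proves the claim. ∎

**Theorem 3.4 (Slow smoothing solves Problem 1.1).** Let $\sigma>0$ and let $Y_1$ be arbitrary. Almost surely on the event that $(Y_n)$ is bounded and $\sum_n\gamma_n\mu_n=\infty$, the sequence $(X_n)$ has a cluster point satisfying the hypotheses of Lemma 2.1. In particular, this point is stationary for Problem 1.1.

More precisely, put $\epsilon_n:=4A_n^{-1/4}\log A_n$. For all large $n$, there is $m=m(n)\le n$, with $m(n)\to\infty$, such that $\|S_mY_m\|\le\epsilon_n$ and
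$$S_m\succeq-\epsilon_nI\quad\text{or}\quad S_m\text{ has at least }r\text{ eigenvalues in }[-\epsilon_n,\epsilon_n].\tag{5}$$

*Proof.* **Step 1: selection of a checkpoint.** Let $m_j$ minimize $\|U_k\|$ over $k\in\mathcal I_j$. Let $u_j$ be a unit eigenvector for the smallest eigenvalue of $S_{m_j}$, with its sign chosen so that $\langle u_j,\widetilde Y_{n_j}w_{n_j}\rangle\ge0$. These objects are determined before $\zeta_{n_j}$ is drawn. Call $j$ *good* if
$$\langle u_j,\zeta_{n_j}\rangle\ge(2\sqrt N)^{-1}.$$
Given the past, this event has a constant probability $\pi_0>0$.

Put $Z_j:=\hat\mu_j/T_j^3$, with $Z_j:=0$ if the $j$th checkpoint does not exist. By (3),
$$\sum_jZ_j^2\le\mu_1\sum_j(a_j-a_{j-1})a_j^{-3/2}\le2\mu_1.$$
The martingale $\sum_jZ_j(\mathbf 1_{\{j\text{ good}\}}-\pi_0)$ is therefore bounded in $L^2$ and converges almost surely. Fix a run on which it converges, $(Y_n)$ is bounded, and $A_n\to\infty$.

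By Lemma 3.1, the numbers
$$D_j:=\sum_{k\in\mathcal I_j\cup\mathcal I_{j+1}}\gamma_k\|U_k\|^2+\sigma_{n_j}^2+(\mu_{n_{j-1}+1}-\mu_{n_{j+1}})$$
are summable. By (3), $a_{j+1}/a_j\to1$ and $2Z_j\ge\log(a_{j+1}/a_j)$.

Consider the indices $j$ with $A_n/8\le a_j\le A_n/2$. For large $n$, their $Z_j$ sum to at least $1/2$, so the good ones contribute at least $\pi_0/4$. Their $D_j$ sum to $o(1)$. We can thus choose a good $j=j(n)$ in this range with
$$T_j^3D_j/\hat\mu_j\to0.\tag{6}$$

**Step 2: $S_k$ is almost constant near this checkpoint.** Write $m=m_j$ and $\mathcal I=\mathcal I_j\cup\mathcal I_{j+1}$. For large $n$, the stepsizes in each of the two blocks sum to a number in $[T_j/2,2T_j]$. Also, (6) gives $\mu_k\ge\hat\mu_j/2$ on $\mathcal I$. By Cauchy–Schwarz and the choice of $m$,
$$\sum_{k\in\mathcal I}\gamma_k\|U_k\|\le2\sqrt{T_jD_j}=o(\sqrt{\hat\mu_j}),\qquad\|U_m\|\le\sqrt{2D_j/T_j}.\tag{7}$$
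In particular, $\|Y_k-Y_m\|\le3\sqrt{T_jD_j}$ on $\mathcal I$. Lemma 3.2 now gives
$$\hat\mu_j\sum_{k\in\mathcal I}\gamma_k\|S_k-S_m\|^2\le KT_j^2D_j.$$
For $B_k:=I-2\gamma_kS_k$ and $B_k^\circ:=I-2\gamma_kS_m$, it follows that
$$\sum_{k\in\mathcal I}\|B_k-B_k^\circ\|\le K\sqrt{T_j^3D_j/\hat\mu_j}\to0.\tag{8}$$
By (8) and the stepsize cap, the eigenvalues of these matrices eventually lie in $[1/2,3/2]$. Hence (8) also holds for their inverses.

**Step 3: proof of (5).** Put $\epsilon:=2T_j^{-1}\log a_j\le\epsilon_n$. By (6) and (7), $\|S_mY_m\|\le\epsilon$ for large $n$. Let $P_-,P_0,P_+$ be the spectral projections of $S_m$ for $(-\infty,-\epsilon)$, $[-\epsilon,\epsilon]$ and $(\epsilon,\infty)$. If (5) fails, then $P_-\ne0$ and $\operatorname{rank}P_0<r$.

If the perturbation is applied at $n_j$, put $w=w_{n_j}$ and $z=Y_{n_j+1}w$. Since $j$ is good,
$$\|z\|\le2\sigma_{n_j},\qquad\|P_-z\|\ge\langle u_j,z\rangle\ge\sigma_{n_j}/(2\sqrt N).$$
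If it is not applied, choose a unit vector $w$ with $P_0\widetilde Y_{n_j}w=0$, and put $z=\widetilde Y_{n_j}w=Y_{n_j+1}w$. Then $\|z\|>\sigma_{n_j}$, and one of $\|P_\pm z\|$ is at least $\|z\|/\sqrt2$.

In the cases involving $P_-$, apply Lemma 3.3 forward through $\mathcal I_{j+1}$ with $b_k=1+2\gamma_k\epsilon$. In the case involving $P_+$, apply it backward through $\mathcal I_j$ to the inverse matrices, with $b_k=(1-2\gamma_k\epsilon)^{-1}$. In each case, $\prod_kb_k\ge e^{\epsilon T_j}=a_j^2$.

The gradient steps of one block therefore move $Yw$ by at least
$$(a_j^2/K-1)\|z\|\ge a_j\sqrt{\hat\mu_j}/K',$$
with $K'$ independent of $n$. This contradicts (7) for large $n$.

**Step 4: passage to the limit.** Along a subsequence, $X_m\to X$, $\lambda_m\to\lambda$, and the same alternative in (5) holds. By (1) and closedness of the graph of $\partial g$, we have $\lambda\in\partial g(G(X))$. The chain rule [15, Theorem 10.6] gives $S:=\lim S_m\in\partial f(X)$. Finally, $SX=0$, and either $S\succeq0$ or $\operatorname{rank}S\le N-r$. ∎

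The converse holds already for convex problems with a square factor. In this setting, every local minimizer of Problem 1.2 is global [6].

**Theorem 3.5 (Fast smoothing and the subgradient method can fail).** Let $N=r=13$. Suppose that $\sum_n\mu_n^2<\infty$ and $\bar\gamma_n\le\bar\gamma\mu_n$ for some $\bar\gamma>0$. There exist a convex $h$ with Lipschitz gradient, a convex Lipschitz $g$, a nonempty open set $\mathcal U$ and $\Delta>0$ with the following properties, where $G$ is the identity.

(a) The function $f$ has bounded sublevel sets on $C$. For every $Y_1\in\mathcal U$, every $\sigma\in[0,1]$ and every realization of Algorithm 1, the iterates are bounded and
$$f(X_n)\ge\min_Cf+\Delta\qquad(n\ge1).$$

(b) If $\sum_n\gamma_n=\infty$, then $X_n$ converges to a rank-one matrix. Every factor of this matrix is a stationary point of $f\circ F$ with a direction of quadratic descent.

(c) The same conclusions hold for the subgradient method $Y_{n+1}=Y_n-2\gamma_nS_nY_n$, with arbitrary $S_n\in\partial f(X_n)$ and $\gamma_n\in(0,1]$.

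The proof is given in Section 4. Together with Lemma 3.1(b), the two theorems give an exact criterion.

**Corollary 3.6.** Fix $\sigma\in(0,1]$ and $\bar\gamma_n=\min\{1,\bar\gamma\mu_n\}$. The following are equivalent.

(i) $\sum_n\mu_n^2=\infty$.

(ii) For every instance of Problem 1.1 with $2\eta\mu_1\le1$ and every $Y_1$, almost every bounded run has a cluster point that is stationary for Problem 1.1.

(iii) The conclusion of (ii) holds for every such instance with convex $f$ and $r=N$, and for almost every $Y_1$.

For $\mu_n\propto n^{-1/\alpha}$, these conditions hold exactly when $\alpha\ge2$.

**Remark 3.7 (Comparison with [1,3] and scope).**

(a) The analysis in [1] gives $SX=0$ for every $\alpha>1$. Theorem 3.4 adds the spectral condition needed for the constrained problem. For $\alpha>2$, the tolerance in (5) is $O(n^{-(\alpha-2)/(4\alpha)}\log n)$.

(b) Theorem 3.5 covers the stepsizes of [3], which are of order $\mu_n$. Theorem 3.4 also covers a constant $\bar\gamma_n$, as in [1]. With that choice and $\alpha<2$, long accepted steps may still make $\sum_n\gamma_n\mu_n$ diverge. We do not decide whether failure is then possible.

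(c) The proof of Theorem 3.4 uses the safeguard. The cost in Theorem 3.5 is built from a curve with infinitely many scales, and we do not claim failure for semialgebraic costs.

## 4. Construction of a convex cost with an attracting saddle

The dominant column of $Y$ will move along a curve and act as a clock. Its position selects a subgradient, which acts on the remaining columns. Every selected subgradient is negative in one fixed direction, yet their periodic succession contracts these columns.

Smoothing blurs the clock at distance $\sqrt\mu$, so its speed must exceed $\sqrt\mu$. On the other hand, its squared speed must be integrable, because the cost is bounded below. Square summability of $(\mu_n)$ makes these requirements compatible.

### 4.1. Two ingredients

Stabilization by periodic coefficients is classical in vibrational control [16]. Here the coefficients must be symmetric.

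**Lemma 4.1.** There exist $\chi>0$ and smooth periodic $H,Q:\mathbb R\to\mathbb S^2$ such that
$$Q\succ0,\qquad H_{11}=-\chi,\qquad\dot Q-QH-HQ=-2\chi Q.$$

*Proof.* Let $R_\theta$ be the rotation by $\theta$, and let $\psi(\theta)=-\sin2\theta$. Set
$$Q_0=R_\theta\begin{pmatrix}e^{2\psi}&0\\0&e^{-2\psi}\end{pmatrix}R_\theta^{\mathrm T},\qquad H_0=R_\theta\begin{pmatrix}\dot\psi&\tanh2\psi\\\tanh2\psi&-\dot\psi\end{pmatrix}R_\theta^{\mathrm T}.$$
Direct calculation gives $\dot Q_0=Q_0H_0+H_0Q_0$ and $(H_0)_{11}=\dot\psi\cos2\theta-\tanh(2\psi)\sin2\theta$. By integration by parts, $(H_0)_{11}$ has the same mean as $(2\psi-\tanh2\psi)\sin2\theta$. This mean is negative; call it $-2\chi$.

Put $m=(H_0)_{11}+\chi$. Since $m$ has mean $-\chi$, the function $-2m-2\chi$ has a periodic primitive $w$. Then $H=H_0-mI$ and $Q=e^wQ_0$ have the required properties. ∎

From now on, $H$ and $Q$ denote $H\otimes I_6$ and $Q\otimes I_6$. Thus $\langle p,H(\theta)p\rangle=-\chi\|p\|^2$ on $V:=\mathbb R^6\times\{0\}\subset\mathbb R^{12}$.

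**Lemma 4.2.** Let $(\mu_n)$ be positive, nonincreasing and square-summable, and let $\omega\in(0,1)$. There is a smooth curve $x:[0,\infty)\to V$ such that $v:=\|\dot x\|>0$ and $\phi(\theta):=2\int_\theta^\infty v^2$ satisfy the following.

(a) $\|x\|\le\omega$, $v\le\omega$ and $\phi\le\omega^2$. Both $x$ and $v$ tend to $0$.

(b) For $s,\theta\ge0$, put $\delta=x(s)-x(\theta)$. For every $b\in\mathbb R^{12}$ with $b\perp\dot x(\theta)$ and $\|b\|\le v(\theta)$,
$$|\phi(\theta)-\phi(s)-2\langle\dot x(\theta),\delta\rangle|\le\omega\|\delta\|^2,\quad|\langle b,\delta\rangle|\le\omega\|\delta\|^2,\quad\|\dot x(\theta)-\dot x(s)\|\le\omega\|\delta\|.$$

(c) For some $K_*$, we have $\mu_n\le K_*v(\theta)^2$ whenever $0\le\theta\le5+\sum_{i\le n}\mu_i$.

The proof is in the Appendix. In the rest of this section, constants in $O(\cdot)$ depend only on $H$ and $Q$, and $\omega$ is sufficiently small.

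We record two consequences of (b), which implies $\|\ddot x\|\le\omega v$. First,
$$\|x(s)-x(\theta)\|\ge\tfrac13v(s)\min\{1,|s-\theta|\}.\tag{9}$$
For $|s-\theta|\le1$, this follows from Taylor's formula. Otherwise it follows from
$$v(s)^2\le|\phi(\theta)-\phi(s)|\le2v(s)\|\delta\|+\omega\|\delta\|^2.$$

Second, call $s\ge1$ a *phase* of $\xi\in\mathbb R^{12}$ if the offset $z:=\xi-x(s)$ is orthogonal to $\dot x(s)$. Write $v=v(s)$, and suppose $\|z\|\le v$ and $\|k\|\le v/2$. For $|t|\le1$,
$$\langle\xi+k-x(s+t),\dot x(s+t)\rangle=\langle k,\dot x(s)\rangle-tv^2+O(\omega v^2|t|).$$
For $s\ge2$, the intermediate value theorem on $|t|\le2\|k\|/v$ gives a phase $s^+$ of $\xi+k$, with offset $z^+$, such that
$$s^+-s=\frac{\langle k,\dot x(s)\rangle}{v^2}+O\Big(\frac{\omega\|k\|}v\Big),\qquad z^+=z+k-(s^+-s)\dot x(s)+O(\omega\|k\|).\tag{10}$$

### 4.2. The cost and its trapping region

Let $e_0,\ldots,e_{12}$ be the standard basis of $\mathbb R^{13}$. Put $E=[e_1\ \cdots\ e_{12}]$ and $L_\xi=[-\xi\ \ I_{12}]$.For $\theta\ge0$ and $b\perp\dot x(\theta)$ with $\|b\|\le v(\theta)$, write $L=L_{x(\theta)}$ and define
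$$S_{\theta,b}:=L^{\mathrm T}H(\theta)L+e_0(b-\dot x(\theta))^{\mathrm T}L+L^{\mathrm T}(b-\dot x(\theta))e_0^{\mathrm T},$$
$$\ell_{\theta,b}(X):=\phi(\theta)+\langle S_{\theta,b},X\rangle,\qquad g_0:=\sup_{\theta,b}\ell_{\theta,b}.$$
The function $g_0$ is convex and Lipschitz, with a constant $L_0=O(1)$. Since $E^{\mathrm T}S_{\theta,b}E=H(\theta)$,
$$g_0(X+te_1e_1^{\mathrm T})=g_0(X)-\chi t\qquad(X\in\mathbb S^{13},\ t\in\mathbb R).\tag{11}$$

Every $X\succeq0$ with $\varrho:=X_{00}>0$ can be written uniquely as
$$X=\varrho yy^{\mathrm T}+E\Omega E^{\mathrm T},\qquad y=(1,\xi),\quad\Omega\succeq0.$$
For every $\xi'\in\mathbb R^{12}$, this decomposition gives
$$L_{\xi'}XL_{\xi'}^{\mathrm T}\succeq\Omega,\qquad L_{\xi'}Xe_0=\varrho(\xi-\xi').\tag{12}$$
Given a phase $s$ of $\xi$ with offset $z$, put
$$q_1:=\|z\|/v(s),\qquad q_2:=\langle Q(s),\Omega\rangle^{1/2}/v(s),\qquad q:=\max\{q_1,q_2\}.$$
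We say that $X$ is *captured at* $s\ge2$ if $q\le\omega$ and $|\operatorname{Tr}X-1|\le\omega$. In that case, $\varrho=1+O(\omega)$ and $\|\xi\|=O(\omega)$.

**Lemma 4.3.** Let $X$ be captured at $s$, and write $v=v(s)$. Let $S\in\partial_{\omega^2v^2}g_0(X)$ and $0<\tau\le\omega^2$. Then $X^+:=(I-\tau S)X(I-\tau S)$ has a phase $s^+$ with
$$\tau/2\le s^+-s\le2\tau,\qquad q^+\le\max\{e^{-\chi\tau/2}q,\ \omega/2\}.$$
Moreover, $\operatorname{Tr}(SXS)=O(v^2)$ and $\operatorname{Tr}X^+-\operatorname{Tr}X=O(\tau v^2)$.

*Proof.* **Step 1: the nearly active pieces.** Put $\delta=x(s)-x(\theta)$, $d=\|\delta\|$ and $p=\delta+z$. Then
$$\ell_{\theta,b}(X)=\phi(\theta)+\varrho\big[\langle p,H(\theta)p\rangle+2\langle b-\dot x(\theta),p\rangle\big]+\langle H(\theta),\Omega\rangle.$$
Since $v(\theta)\le v+\omega d$, the bracket is $O(d^2+vd+\omega v^2)$. Using $\delta\in V$, $z\perp\dot x(s)$ and Lemma 4.2(b), we obtain, uniformly in $(\theta,b)$,
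$$\ell_{\theta,b}(X)=\phi(s)+2\langle b,z\rangle-\chi d^2+O(\omega d^2+\omega vd+\omega^2v^2).\tag{13}$$
Taking $\theta=s$ and maximizing over $b$ gives $g_0(X)\ge\phi(s)+2v\|z\|-O(\omega^2v^2)$.

The epigraph of the conjugate $g_0^*$ is the closed convex hull of the upward rays from the points $(S_{\theta,b},-\phi(\theta))$. Hence $S$ is a limit of finite convex combinations, written $\mathbb E S_{\theta,b}$, for which
$$\mathbb E\ell_{\theta,b}(X)\ge g_0(X)-2\omega^2v^2.$$
For such a combination, (13) and Young's inequality give
$$2\big(v\|z\|-\mathbb E\langle b,z\rangle\big)+\tfrac\chi2\mathbb Ed^2\le O(\omega^2v^2).$$
Since $\langle b,z\rangle\le v\|z\|+\omega^2vd$, it follows that
$$\mathbb Ed^2=O(\omega^2v^2),\qquad\mathbb E\langle b,z\rangle\ge v\|z\|-O(\omega^2v^2).\tag{14}$$

Now use the identity
$$S_{\theta,b}y=L_{x(\theta)}^{\mathrm T}\big(H(\theta)p+b-\dot x(\theta)\big)+\langle b-\dot x(\theta),p\rangle e_0.$$
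For the finite combinations, it shows that $\bar b:=E^{\mathrm T}Sy+\dot x(s)$ equals $\mathbb Eb+O(\omega v)$. By (9), (14) and Lemma 4.2(b), the following estimates hold for these combinations, and hence for their limit $S$:
$$\begin{gathered}\|\bar b\|\le2v,\qquad\langle\bar b,\dot x(s)\rangle=O(\omega v^2),\qquad\langle\bar b,z\rangle\ge v\|z\|-O(\omega^2v^2),\\ \|Sy\|=O(v),\qquad\langle S,X\rangle=O(v^2),\qquad E^{\mathrm T}SE=H(s)+O(\omega).\end{gathered}\tag{15}$$
The two trace estimates follow immediately.

**Step 2: the update.** Write $(I-\tau S)y=\tilde y_0(1,\tilde\xi)$, and put $B=L_{\tilde\xi}(I-\tau S)E$. By (15), $\tilde y_0=1+O(\tau v)$ and
$$\tilde\xi-\xi=-\tau L_\xi Sy/\tilde y_0=\tau\big(\dot x(s)-\bar b+O(\omega v)\big),\qquad B=I-\tau H(s)+O(\tau\omega).$$
We have $\varrho^+\ge\varrho\tilde y_0^2\ge1/2$. Applying (12) to $X^+$ with $\xi'=\tilde\xi$ gives
$$\Omega^+\preceq B\Omega B^{\mathrm T},\qquad\varrho^+(\xi^+-\tilde\xi)=-\tau B\Omega E^{\mathrm T}Se_0=O(\tau\omega^2v^2).$$
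Therefore (10) and (15) provide a phase with
$$s^+-s=\tau(1+O(\omega)),\quad z^+=z-\tau\bar b+O(\tau\omega v),\quad v(s^+)=v(1+O(\tau\omega)).$$

**Step 3: contraction.** By (15) and $\tau\le\omega^2$,
$$(q_1^+)^2\le q_1^2-2\tau q_1+O(\tau\omega^2).$$
The right side is at most $(1-\chi\tau)q_1^2$ if $q_1\ge\omega/4$, and at most $\omega^2/4$ otherwise. By Lemma 4.1,
$$B^{\mathrm T}Q(s^+)B=(1-2\chi\tau)Q(s)+O(\tau\omega).$$
Since $Q$ is uniformly positive definite, $(q_2^+)^2\le(1-\chi\tau)q_2^2$. ∎

### 4.3. Proof of Theorem 3.5

Fix a small $\omega$, and then $\nu>0$ with $2\nu\le\omega^2$ and $6\nu\bar\gamma\le1$. For a large $M$, chosen last, put
$$g(X):=\nu M^2g_0(X/M^2),\qquad h(X):=\max\{0,\operatorname{Tr}X-2M^2\}^2.$$
Both functions are convex, and $f=h+g$ has bounded sublevel sets on $C$.

We show by induction that $X_n/M^2$ remains captured. While it is captured, $\nabla h(X_n)=0$. By (2) and convexity, a gradient step on the rescaled matrix has the form in Lemma 4.3, with
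$$\tau_n=2\nu\gamma_n,\qquad S\in\partial_{\varepsilon_n}g_0(X_n/M^2),\qquad\varepsilon_n=\nu L_0^2\mu_n/(2M^2).$$

To treat perturbations, note that $\Omega=(L_\xi Y)(L_\xi Y)^{\mathrm T}$ for a factor $Y$ of $X$. Near factors of captured matrices, $\xi$ and $L_\xi Y$ are Lipschitz functions of $Y$. By (10), moving such a factor by at most $\varepsilon v(s)$, with $\varepsilon$ small, changes $s$ and $q$ by $O(\varepsilon)$.

Let $y=(1,x(3))$, and let $\mathcal U$ be a small open ball around $Mye_0^{\mathrm T}/\|y\|$. We may assume that the rescaled initial point has $s\in(2,4)$, $q\le\omega/2$ and trace within $\omega/4$ of $1$.

Assume inductively that all previous states are captured and that each previous perturbation moved the phase by at most $\nu/2$. The $\tau_i$ in each completed block $\mathcal I_j$ sum to at least $2\nu$. Through iteration $n$, the phase thus satisfies
$$2\le s\le4+3\sum_{i\le n}\tau_i\le5+\sum_{i\le n}\mu_i.$$
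Lemma 4.2(c) gives $\mu_n\le K_*v(s)^2$. For large $M$, this has three consequences.

1. We have $\varepsilon_n\le\omega^2v(s)^2$, so Lemma 4.3 applies to the gradient step.

2. Just before a perturbation, $q\le\omega\max\{e^{-\chi\nu},1/2\}$. The rescaled perturbation has norm at most $\sqrt{K_*}\,v(s)/M$. It therefore preserves $q\le\omega$ and moves the phase by at most $\nu/2$.

3. Each block advances the phase by at least $\nu$, and each perturbation sets it back by at most $\nu/2$. Thus almost every phase value is crossed by gradient steps at most twice. These steps change the rescaled trace by a total of $O(\int_0^\infty v^2)=O(\omega^2)$. Perturbations contribute at most $3/M^2$, by Lemma 3.1(a). The trace remains within $\omega$ of $1$.

This completes the induction. The matrix $X_n+\frac12M^2e_1e_1^{\mathrm T}$ is feasible and has trace at most $2M^2$. Hence (11) proves (a) with $\Delta=\nu M^2\chi/2$.

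If $\sum_n\gamma_n=\infty$, then $s\to\infty$, so $\xi\to0$ and $\Omega\to0$. The trace has summable increments. Consequently, $X_n$ converges to a positive multiple $X_\infty$ of $e_0e_0^{\mathrm T}$.

Lemma 4.3 gives $S_nY_n\to0$, so every factor $Y$ of $X_\infty$ is stationary for Problem 1.2. For a unit vector $w\in\operatorname{Ker}Y$ and small $t$, (11) gives
$$f\circ F(Y+te_1w^{\mathrm T})=f(X_\infty)-\nu\chi t^2.$$
This proves (b). For (c), repeat the argument with $\varepsilon_n=0$ and no perturbations; Lemma 4.2(c) is then unnecessary. ∎

## 5. Application to convex matrix recovery

For convex models, Theorem 3.4 yields global optimality without incoherence, restricted isometry, or a condition on the initial point.

**Corollary 5.1.** Let $f$ be convex with bounded sublevel sets on the positive semidefinite cone. Assume $\sum_n\mu_n^2=\infty$ and $\inf_n\bar\gamma_n/\mu_n>0$. For every $Y_1$ and all sufficiently small $\sigma>0$,
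$$f(X_n)\to\min_{X\succeq0}f(X)\quad\text{almost surely}$$
in each of the following cases.

(a) $r=N$.

(b) $f(X)=\langle W,X\rangle+g(\mathcal AX)$, where $\mathcal A:\mathbb S^N\to\mathbb R^d$ is linear, $r(r+1)/2>d$, and $W$ lies outside a null set depending only on $\mathcal A$ and $r$.

(c) $f(X)=g(X_{12})+\frac\nu2\operatorname{Tr}X$, where $\nu>0$, $X_{12}\in\mathbb R^{N_1\times N_2}$ is the off-diagonal block, $N=N_1+N_2$, and $r\ge\min\{N_1,N_2\}$.

*Proof.* By Lemma 3.1, Theorem 3.4 applies and $f(X_n)$ converges. It suffices to show that the resulting matrix $S$ is positive semidefinite, since then $SX=0$ certifies global optimality. Suppose that $\operatorname{rank}S\le N-r$.

In (a), $S=0$.

In (b), we use the dimension count of [17]. Symmetric matrices of rank at most $N-r$ have codimension $r(r+1)/2$. Their sum with the range of $\mathcal A^*$ is therefore a null set. This set would have to contain $W$, because $S=W+\mathcal A^*\lambda$.

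In (c), the eigenvalues of $2S$ are $\nu\pm s_i$ and possibly $\nu$, where the $s_i$ are the $\min\{N_1,N_2\}$ singular values of a subgradient of $g$. The rank condition forces every $s_i$ to equal $\nu$, so $S\succeq0$. ∎

Case (b) includes exact penalty formulations of semidefinite programs, at rank about $\sqrt{2d}$. Case (c) is the factorized form of minimizing $g(Z)+\nu\|Z\|_*$, which includes matrix completion with an $\ell_1$ loss.

## Appendix: Proof of Lemma 4.2

The construction adapts Assouad's embedding of a snowflaked interval [19], in the spirit of Whitney's critical arc [18]. Finer scales are switched on only when the schedule $(\mu_n)$ permits.

**The curve.** Put $\beta=100$. For $j\ge0$, define
$$\Theta_j:=\sum_{i:\,\mu_i>\beta^{-2j}}\mu_i,\qquad l_j:=\beta^{-j}+\beta^{-2j}\Theta_j,\qquad u_j:=\sum_{i\ge j}l_i.$$
Exchanging sums gives $\sum_j\beta^{-2j}\Theta_j\le2\sum_i\mu_i^2<\infty$, so $u_j\downarrow0$. Call $(u_{j+1},u_j]$ *stage* $j$.

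For $j\ge1$, choose a smooth $w_j:\mathbb R\to[0,1]$ equal to $1$ for $u\le u_j$ and to $0$ for $u\ge u_{j-1}$, with $|w_j'|\le\beta^j$ and $|w_j''|\le K\beta^{2j}$. Throughout this appendix, $K$ is an absolute constant. Put
$$\Gamma_j(u):=w_j(u)\beta^{-j}\exp(\mathrm i\beta^{2j}u).$$
Let $\Gamma(u)\in\mathbb C^3\cong V$ have as its coordinates the sums of $\Gamma_j(u)$ over the three residue classes of $j$ modulo $3$.

We have $|\Gamma_j|\le\beta^{-j}$, $|\Gamma_j'|\le2\beta^j$ and $|\Gamma_j''|\le K\beta^{3j}$. In stage $J$, the terms with $j\ge J+2$ vanish. Hence $\Gamma$ is continuous at $0$ and smooth for $u>0$. We restrict it to $(0,u_{j_0}]$, where $u_{j_0}\le\beta^{-2}$.

**Separation.** Let $u<u'$, with $u$ in stage $J$. Put $t=u'-u$ and $D=\|\Gamma(u')-\Gamma(u)\|$. Let $j\le J$ be the largest integer with $t\le\beta^{-2j}$. Since $w_j(u)=1$,
$$|\Gamma_j(u')-\Gamma_j(u)|\ge\beta^{-j}\sin(\beta^{2j}t)\ge\beta^jt/2.$$
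The lower terms in the same coordinate contribute at most $4\beta^{j-3}t$. The higher terms vanish if $j=J$, and otherwise contribute at most $4\beta^{-j-3}\le4\beta^{j-1}t$. Thus
$$D\ge\beta^jt/4.\tag{16}$$
In particular, in stage $J$,
$$\beta^J/4\le\|\Gamma'\|\le K\beta^J,\qquad\|\Gamma''\|\le K\beta^{3J}.\tag{17}$$

Put $\Upsilon:=\Gamma'/\|\Gamma'\|^2$. We claim that
$$\|\Upsilon(u)\|\,\|\Gamma(u')-\Gamma(u)-(u'-u)\Gamma'(u)\|\le KD^2,\qquad\|\Upsilon(u')-\Upsilon(u)\|\le KD,\tag{18}$$
and that the same holds with $u$ and $u'$ exchanged.

If $j=J$, the interval $[u,u']$ lies in stages $J$ and $J-1$. There $\|\Upsilon'\|\le K\beta^J$, and (18) follows from Taylor's formula, (16) and (17).

If $j<J$, then $\beta^{-J}<\sqrt t\le KD$. Thus $\|\Upsilon(u)\|\le KD$, and the same bound holds at $u'$ if its stage $I$ is at least $J-1$. If $I\le J-2$, then $t\ge l_{I+1}\ge\beta^{-I-1}$, which again gives $\|\Upsilon(u')\|\le KD$. Now (18) follows from the triangle inequality and $t\le KD^2$.

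**Rescaling.** For $\Lambda^2\ge8$, define
$$\dot u=-\big(2\Lambda^2\|\Gamma'(u)\|^2\big)^{-1},\qquad u(0)=u_{j_0},\qquad x(\theta):=\Lambda\big(\Gamma(u(\theta))-\Gamma(0)\big).$$
Then $\dot x=-\Upsilon/(2\Lambda)$ and $\dot u=-2v^2$. By (17), crossing stage $j\ge j_0$ takes a finite time of at least
$$\beta^{2j}l_j=\beta^j+\Theta_j>5+\Theta_j.\tag{19}$$
Therefore $u$ is defined for all $\theta\ge0$, tends to $0$, and equals $\phi$.

Take inner products of the Taylor remainder in (18) with $\Upsilon$ and with $\Lambda b$. Together with the second estimate in (18), this gives all three inequalities in (b), with $K/\Lambda^2$ in place of $\omega$. Choose $\Lambda$ large enough for (b), and then $j_0$ large enough for (a).

For (c), let $j\ge j_0$ be the smallest integer with $\mu_n>\beta^{-2j}$. Then
$$\mu_n\le\max\{\beta^2,\mu_1\beta^{2j_0}\}\,\beta^{-2j},\qquad\sum_{i\le n}\mu_i\le\Theta_j.$$
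If $\theta\le5+\sum_{i\le n}\mu_i$, then (19) shows that $u(\theta)$ is in a stage at most $j$. Hence $v(\theta)\ge\beta^{-j}/(K\Lambda)$, which proves (c). ∎
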